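# TicketDR: Turning Online Algorithms into Auctions That Preserve Their Expected Welfare in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—An operator who switches cloudlets on and off during a demand response event meets the same tenants in every time slot. A tenant may misreport today to change tomorrow's configuration, so truthful one-round auctions do not secure a long-term guarantee. We give a general reduction that does. Assume quasilinear tenants with bounded, discrete private valuations, and assume that idling is always feasible. We convert any online algorithm into a finite mechanism in which every Bayes–Nash equilibrium attains the algorithm's expected welfare on the true inputs, up to an arbitrarily small additive loss. The mechanism runs the algorithm once, settles payments after the event, and does not know the tenants' common prior. Valuations may be multi-dimensional, correlated, and affected by earlier decisions. Consequently, on any finite family of inputs with positive optimum, the best price of anarchy equals the best randomized competitive ratio. Truthful mechanisms cannot match this. For one cloudlet whose start-up cost is $\alpha$ times its per-slot cost, their ratio is $\Omega(\sqrt\alpha)$, while our price of anarchy is at most $3+\varepsilon$. The general proof tolerates only exponentially small departures from equilibrium. For cloudlets with exogenous valuations and privately observed service, a second mechanism tolerates inverse-polynomial departures. Participation can be secured ex post by a subsidy or, with at least two tenants, ex ante while the operator keeps almost all of the expected welfare.

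**Index Terms**—Edge demand response, switching cost, online mechanism, black-box reduction, price of anarchy

## 1 Introduction

Edge demand response couples two problems. The operator must decide online which cloudlets to run, paying for each start-up. She must also learn what degraded service costs her tenants, who may lie. Chen, Jiao, Liu, and Wang [1] combine a lazy switching rule with one auction per slot, and ask for the best achievable competitive ratio. Their argument for long-term truthfulness holds the activation status fixed. It does not cover a tenant who misreports in order to change that status later. This leaves a basic question: *how much of an online algorithm's guarantee survives when its input comes from long-lived strategic tenants?*

Existing tools do not answer it. First, the dynamic versions of the Vickrey–Clarke–Groves mechanism [2], [3] need an optimal policy for a known stochastic model, and they guarantee only one good equilibrium. Second, Bayesian black-box reductions [4], [5] are static and need samples from independent priors. Third, the reductions of [6], [7] cover all equilibria, but only for static problems and special classes of algorithms.

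Our answer rests on two observations. The first is that a report has two jobs, which can be separated. A *bid* steers the algorithm. A sealed *statement* determines the other tenants' payments, and rare tests make it truthful. Groves payments [8] then give all tenants the same objective, namely the true welfare. This is not enough, because an equilibrium of a common-interest game may be a poor local optimum.

The second observation removes the poor equilibria. Each tenant receives a private *ticket*, which is a noisy copy of a common random number. Tickets are rarely zero, and bids are truthful when all of them are. Any tenant can act as though her ticket were one lower. If all tenants did so, a little probability would move from ordinary play to truthful play. We choose the noise so that this joint effect is almost the sum of the individual effects, and in equilibrium none of those is positive. Equilibrium play is therefore almost as good as truthful play.

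In the model of Section 2, we obtain the following results.

We reduce online mechanism design to online algorithm design (Theorem 1). For every online algorithm, one prior-free mechanism preserves its expected welfare in every equilibrium, up to any prescribed additive error. Decisions may be public, valuations may react to them, and tenants may talk to each other and hold arbitrary information about the future. To our knowledge, no earlier reduction gives this guarantee.

We strengthen the incentives for the cloudlet problem (Theorem 2). When valuations are exogenous and service is excludable and privately observed, the guarantee holds for approximate equilibria with an inverse-polynomial error.

We control the payments (Theorem 3). With at least two tenants, the expected welfare can be divided approximately in any prescribed proportions, still without knowing the prior.

We finally show that the best price of anarchy equals the best competitive ratio (Corollary 1). Truthful mechanisms, and even mechanisms whose equilibrium guarantee holds for each realized input, can be worse by an unbounded factor (Theorem 4). We do not determine the numerical ratio asked for in [1]. We show that, for equilibrium guarantees, finding it is a purely algorithmic problem.

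## 2 Model and Problem Formulation

**System Settings.** There are $M$ tenants and $T$ slots. Fix positive integers $H$ and $d$. Slot $t$ opens with a public input, such as workloads and a power cap, which specifies:

- a finite set $O_t$ of feasible outcomes, containing an idle outcome $\bot$;
- the operator's cost $C_t\in[0,H]$, as a function of the outcomes $o_1,\dots,o_t$;
- for each tenant $j$, a finite set $V_{jt}$ of valuations $v:O_t\to\{-H,\dots,H\}$ with $v(\bot)=0$;
- a nonempty set $Q_{jt}\subseteq O_t$ of at most $d$ *test outcomes*, such that any two valuations in $V_{jt}$ differ on one of them. Taking $Q_{jt}=O_t$ always works if $d$ is large enough.

Tenant $j$ privately learns her valuation $v_{jt}\in V_{jt}$. The welfare is

$$W=\sum_t\Big(\sum_j v_{jt}(o_t)-C_t\Big),\qquad |W|\le B:=(M+1)HT .$$

**Information.** An *environment* is a finite stochastic process. In each slot it draws the public input, the valuations, and an additional private signal for each tenant. The draw may depend arbitrarily on earlier draws and earlier outcomes. The environment is *exogenous* if it ignores the outcomes. The tenants know the environment, and the operator does not.

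An *online algorithm* $A$, possibly randomized, chooses $o_t\in O_t$ from the public inputs and reported valuations up to slot $t$. It must accept every sequence of reports. Let $W(A)$ be its expected welfare when it receives the true valuations.

**Auction Design.** A tenant's utility is her total value plus the net money she receives. Tenants may exchange unverifiable messages through any finite protocol, but make no side payments. A profile of mixed strategies is a *$\delta$-equilibrium* if no tenant can raise her expected utility by more than $\delta$ by changing her whole strategy. The $0$-equilibria are the Bayes–Nash equilibria. Our mechanisms induce finite games, so these exist.

**The Cloudlet Problem.** In [1], an outcome consists of the active cloudlets and a placement of each workload at a cloudlet and a resource level. The cost $C_t$ comprises generation, maintenance, and switching. A tenant's valuation is the sum, over her placed workloads, of their values minus their degradation penalties. We measure money in integer units, treat workloads as public, and take hard tolerance limits to be public or to carry finite penalties. Both values and penalties may be private. The feasible placements of a single workload serve as test outcomes, so $d$ is polynomial.

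This problem has the following properties, which only Theorem 2 and its payment variant need.

- **(E1)** The environment is exogenous, and $C_t$ depends on outcomes only through $o_{t-1}$ and $o_t$.
- **(E2)** An outcome assigns a service to each tenant, and her value depends only on that service. Replacing any tenants' services by a null service of value zero preserves feasibility.

For Theorem 2 we also assume:

- **(E3)** Of the implemented outcome, a tenant observes only her own service.

**Valuation Tests.** Both mechanisms use the random-price procedure of Becker, DeGroot, and Marschak [9]. To *test* a profile of reports $(r_j)$ in slot $t$, draw three things uniformly: a tenant $j$, an outcome $o\in Q_{jt}$, and one of the $2H$ half-integer prices $\phi\in(-H,H)$. If $r_j(o)>\phi$, implement $o$ and charge $j$ the price $\phi$. Otherwise implement $\bot$.

**Lemma 1.** *For every draw, a true report maximizes a tenant's payoff in the tested slot. A false report lowers its expectation by at least $g:=1/(4MdH)$.*

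*Proof.* Her report matters only when she is drawn. A true report then gives her the better of $v_{jt}(o)-\phi$ and $0$. A false report differs from $v_{jt}$ at some test outcome, and some price lies strictly between the two integers. This draw has probability at least $1/(2MdH)$ and costs her at least $1/2$. ∎

## 3 Tickets for Equilibrium Selection

### 3.1 Ticket Design

Given $\zeta\in(0,1/2]$, set

$$\beta=\frac{\zeta^2}{12M^3},\qquad \gamma=\frac{\zeta\beta}{2M}=\frac{\zeta^3}{24M^4},\qquad K=\lceil\beta^{-2}\rceil .$$

Draw a level $u\in\{0,\dots,K-1\}$ with probability $\pi_u$ proportional to $(1-\gamma)^u$. Independently draw $\xi_1,\dots,\xi_M$ with $\Pr[\xi_j=k]=\beta(1-\beta)^k$ for $k\ge0$. Tenant $j$'s ticket is

$$z_j=(u-\xi_j)^+ .$$

Let $\mu_\zeta$ be the law of $z=(z_1,\dots,z_M)$. Write $z^j$ for $z$ with its $j$th coordinate replaced by $(z_j-1)^+$.

The level $u$ is a geometric variable reduced modulo $K$. Geometric variables with a rational parameter can be sampled exactly in expected time polynomial in the parameter's bit length [10]. Hence so can $z$, for rational $\zeta$.

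### 3.2 Performance Analysis

The next lemma makes no assumption on the function $G$ other than boundedness. Later, $G$ will encode the tenants' entire dynamic play. The method of shifting all coordinates and bounding a second-order remainder is adapted from the analysis of spatially coupled codes [11].

**Lemma 2.** *Let $z\sim\mu_\zeta$.*

1. *$\Pr[\min_j z_j=0]\le\zeta$ and $\Pr[z=\mathbf 0]\ge\gamma$.*
2. *$\mathbb E\,h(z^j)\le 2\,\mathbb E\,h(z)$ for every $h\ge0$ and every $j$.*
3. *Let $|G|\le B$, and put $\Delta_j=\mathbb E\,G(z^j)-\mathbb E\,G(z)$. Then*

$$\mathbb E\,G(z)\ \ge\ G(\mathbf 0)-\zeta B-\frac1\gamma\sum_j\Delta_j .$$

*Proof.* Summing $\pi_{u+1}=(1-\gamma)\pi_u$ over $u\le K-2$ gives

$$\pi_0=\gamma+(1-\gamma)\pi_{K-1}. \tag{1}$$

Since $\pi$ is decreasing, $\pi_{K-1}\le1/K\le\beta^2\le\gamma$. Thus $\gamma\le\pi_0\le2\gamma$. The level $u=0$ forces $z=\mathbf 0$, and

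$$\Pr[z_j=0]=\sum_u\pi_u(1-\beta)^u\le 2\gamma/\beta=\zeta/M .$$

This proves part 1.

Lowering ticket $j$ amounts to replacing $\xi_j$ by $\xi_j+1$. The law of $\xi_j+1$ has density $1+L_j$ with respect to that of $\xi_j$, where

$$L_j=\frac{\mathbf 1[\xi_j\ge1]}{1-\beta}-1 .$$

The bound $1+L_j\le2$ proves part 2. Moreover, $\Delta_j=\mathbb E[G(z)L_j]$, the $L_j$ are independent, and $\mathbb E|L_j|=2\beta$.

For part 3, lower all tickets at once. Call the resulting expectation $S=\mathbb E\big[G(z)\prod_j(1+L_j)\big]$. We compute $S$ in two ways. Expanding the product gives

$$\Big|S-\mathbb E\,G-\sum_j\Delta_j\Big|\le B\big((1+2\beta)^M-1-2M\beta\big)\le4M^2\beta^2B, \tag{2}$$

because $e^x-1-x\le x^2$ for $x=2M\beta\le1$.

Alternatively, let $\bar G(u)=\mathbb E_\xi\,G\big((u-\xi_1)^+,\dots,(u-\xi_M)^+\big)$, so that $\bar G(-1)=G(\mathbf 0)$. Lowering all tickets replaces $u$ by $u-1$. By (1),

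$$
\begin{aligned}
S&=\pi_0G(\mathbf 0)+(1-\gamma)\sum_{u=0}^{K-2}\pi_u\bar G(u)\\
&=\mathbb E\,G+\gamma\big(G(\mathbf 0)-\mathbb E\,G\big)+(1-\gamma)\pi_{K-1}\big(G(\mathbf 0)-\bar G(K-1)\big).
\end{aligned}
$$

The last term has absolute value at most $2\beta^2B$. Together with (2), this yields

$$\gamma\big(G(\mathbf 0)-\mathbb E\,G\big)\le\sum_j\Delta_j+6M^2\beta^2B .$$

Finally, $6M^2\beta^2=\zeta\gamma$. ∎

## 4 Online Mechanisms for the Long-Term Problem

### 4.1 Online Mechanism Design

Fix a rational accuracy $\eta\in(0,1/2]$. Set

$$\lambda=\frac{\eta g}{14MTB},\qquad \zeta=\lambda^{T+1},\qquad p=\frac{\eta\gamma}{12M},\qquad \delta_1=\frac{p^2g}{MT},$$

where $\gamma$ is obtained from $\zeta$ as in Section 3.

**Mechanism 1: TicketDR**

1. Secretly choose the kind of run. For each $t$, choose a *statement audit at $t$* with probability $p/T$, and a *bid audit at $t$* with probability $\lambda^t$. Otherwise the run is *regular*.
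2. In a bid audit, set $z=\mathbf 0$. Otherwise draw $z\sim\mu_\zeta$. Tell tenant $j$ only $z_j$.
3. In each slot, collect from every tenant a sealed bid $b_{jt}\in V_{jt}$ and a sealed statement $s_{jt}\in V_{jt}$.
4. Before the audit slot, and throughout a regular run, feed the bids to $A$ and implement its outcome.
5. In the audit slot, test the statements or the bids, according to the kind of audit. Implement $\bot$ afterwards and make no other payments.
6. At the end of a regular run, pay tenant $j$ the amount $\sum_t\big(\sum_{k\ne j}s_{kt}(o_t)-C_t\big)$.

Until its test, an audited run looks exactly like a regular run with the same tickets. The weights $\lambda^t$ fall steeply, so that a test of today's bid outweighs all later runs in which that bid could matter to a holder of ticket zero.

All utilities lie in $[-B,B]$. The probability of an audit is at most $p+2\lambda\le\eta/2$.

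### 4.2 Performance Analysis

**Theorem 1.** *For every online algorithm $A$ and every environment, every $\delta_1$-equilibrium of Mechanism 1 satisfies*

$$\mathbb E\,W\ \ge\ W(A)-4\eta B .$$

*In particular, this holds for every Bayes–Nash equilibrium. Here $\delta_1=(\eta/(MTHd))^{O(T)}$. The mechanism runs $A$ once, evaluates the reports and costs, and draws at most one test outcome. Its remaining work takes expected time polynomial in $M$, $T$, $\log(Hd)$, and the bit length of $\eta$.*

*Proof.* All parameters have polynomial bit length, which gives the running time. Fix a $\delta_1$-equilibrium $\sigma$. Let $G(z)$ be the expected true welfare of a regular run with tickets $z$ under $\sigma$. We consider three deviations.

*i) Statements are almost always true.* Let tenant $j$ replace all her statements by her true valuations, and otherwise act exactly as she would under $\sigma$. Nobody sees her statements during play, and they affect her own utility only in a statement audit. Such an audit has the same ticket law as a regular run. By Lemma 1, she gains at least $pg/T$ times the probability that she makes a false statement in a regular run.

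Let $f$ be the probability that anyone makes a false statement in a regular run. Summing over tenants gives

$$f\le \frac{MT\delta_1}{pg}=p. \tag{3}$$

*ii) Bids are almost always true when $z=\mathbf 0$.* Let $\ell_{jt}$ be the probability that $b_{jt}\neq v_{jt}$ in a regular run with $z=\mathbf 0$. Let tenant $j$ deviate only when $z_j=0$, as follows. She follows $\sigma$ up to slot $t$, including her statement in that slot. She bids truthfully in slot $t$, and continues arbitrarily.

This does not affect runs audited before $t$, or the statement audit at $t$. By Lemma 1, the bid audit at $t$ contributes a gain of at least $\lambda^tg\,\ell_{jt}$. All other runs with $z_j=0$ have total probability at most

$$\sum_{t'>t}\lambda^{t'}+\zeta\le3\lambda^{t+1},$$

and in each she loses at most $2B$. Since $\delta_1\le\zeta\le\lambda^{t+1}$, we obtain

$$\lambda^tg\,\ell_{jt}\le6B\lambda^{t+1}+\delta_1\le7B\lambda^{t+1}.$$

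Hence $\sum_{j,t}\ell_{jt}\le7MTB\lambda/g=\eta/2$.

Couple a regular run with $z=\mathbf 0$ to the run of $A$ on true valuations. They agree until the first false bid, even when the environment reacts to outcomes. Therefore

$$G(\mathbf 0)\ge W(A)-\eta B. \tag{4}$$

*iii) Lowering a ticket gains almost nothing.* Let tenant $j$ follow $\sigma$, including all her talk, as though her ticket were $(z_j-1)^+$. The mechanism never consults the tickets after issuing them. So the run with tickets $z$ now proceeds as the run under $\sigma$ with tickets $z^j$.

Bid audits are unchanged. Statement audits change her expected utility by at most $2Bp$. In a regular run, her utility equals $W$ unless some statement is false. That event has probability $f$ before the deviation and, by Lemma 2(2), at most $2f$ after it. Her gain in regular runs is thus at least $\Delta_j-6Bf$.

Regular runs have probability at least $1/2$. Using (3) and $\delta_1\le p$,

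$$\Delta_j\le6Bf+2(\delta_1+2Bp)\le12Bp=\frac{\eta\gamma B}{M}. \tag{5}$$

Now apply Lemma 2(3). With (4), (5), and $\zeta\le\eta$, it gives $\mathbb E\,G(z)\ge W(A)-3\eta B$. Audited runs reduce the expected welfare by at most a further $2B\cdot\eta/2$. ∎

Taking $\eta\le\varepsilon/(4B)$ makes the total loss at most $\varepsilon$. If the operator does know the environment, she can take $A$ to be an optimal online policy. Every equilibrium then comes within $\varepsilon$ of that policy's welfare.

### 4.3 Stronger Incentives for Cloudlets

The tolerance $\delta_1$ is exponentially small because a tenant who survives many slots learns that an audit has become less likely. Under (E1)–(E3) we can avoid this. A holder of ticket zero still influences the algorithm's plan, but she is served only in tests. She then has no stake in the plan, whatever she learns.

In this subsection set $\zeta=\eta$, define $\gamma$ accordingly, and let

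$$\delta_2=\frac{\eta^2\gamma g}{9M^2}=\frac{\eta^5}{864\,M^7dH}.$$

**Mechanism 2: TicketDR with excludable service**

1. Draw $z\sim\mu_\eta$, and tell tenant $j$ only $z_j$.
2. In each slot, collect sealed bids and statements. A holder of ticket zero must bid her statement.
3. Feed the bids to $A$ and announce its output $\hat o_t$, the *plan*. The algorithm always proceeds as though its plans had been implemented.
4. With probability $\eta$, independently in each slot, test the statements. Announce the three draws but not the decision, and give the null service to all untested tenants.
5. In a slot without a test, implement $\hat o_t$ with the null service substituted for all holders of ticket zero.
6. At the end, pay each tenant $j$ with $z_j\ge1$ the amount

$$\sum_{t\text{ untested}}\Big(\sum_{k\ne j}s_{kt}(\hat o_t)-C_t(\hat o_{t-1},\hat o_t)\Big),$$

where $\hat o_0=o_0$ is the initial state.

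**Theorem 2.** *Under (E1)–(E3), for every online algorithm $A$, every $\delta_2$-equilibrium of Mechanism 2 satisfies*

$$\mathbb E\,W\ \ge\ W(A)-7\eta B .$$

*Proof.* Fix a $\delta_2$-equilibrium $\sigma$. Define

$$Y=\sum_{t\text{ untested}}\Big(\sum_jv_{jt}(\hat o_t)-C_t(\hat o_{t-1},\hat o_t)\Big),\qquad G(z)=\mathbb E[Y\mid z].$$

If no ticket is zero, a test affects only its own slot and the next slot's cost. Each effect changes $W-Y$ by at most $B/T$. Some ticket is zero with probability at most $\eta$. Hence

$$\mathbb E|W-Y|\le4\eta B. \tag{6}$$

Let $X_j$ be tenant $j$'s total payoff from tests when all her statements are true. By (E1), it depends only on the environment and the test draws, and not on play. If everyone's statements are true, her utility equals

$$\tilde u_j=\mathbf 1[z_j\ge1]\,Y+X_j .$$

Both $\tilde u_j$ and her actual utility always lie in $[-B,B]$.

*i) Statements are almost always true.* Let $j$ make all her statements true. If $z_j=0$, her utility comes only from tests, and she now obtains $X_j$ however the others react. If $z_j\ge1$, she keeps the bids and talk prescribed by $\sigma$. She can do so because the announced draws tell her what she would have observed. By (E3), the others see no change.

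In both cases, Lemma 1 shows that she gains at least $\eta g$ in expectation for each false statement that $\sigma$ would have made. The probability $f$ that anyone makes a false statement therefore satisfies

$$f\le\frac{M\delta_2}{\eta g}=\bar f:=\frac{\eta\gamma}{9M}.$$

*ii) The all-zero profile.* By Lemma 2(1), a false statement has probability at most $\bar f/\gamma$ given $z=\mathbf 0$. When there is none, the plans are those of $A$ on the true valuations. Those plans give $Y$ the expectation $(1-\eta)W(A)$. Thus

$$G(\mathbf 0)\ge W(A)-\eta B-2B\bar f/\gamma .$$

*iii) Lowering a ticket.* Let $j$ follow $\sigma$ as though her ticket were $(z_j-1)^+$. When $z_j=1$, she also pretends that her service is null in untested slots. By (E3), all messages and plans are then those of $\sigma$ with tickets $z^j$. The expectation of $\tilde u_j$ changes by

$$\mathbb E\big[\mathbf 1[z_j\ge1]\,(G(z^j)-G(z))\big]=\Delta_j,$$

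since $z^j=z$ when $z_j=0$. A false statement has probability at most $\bar f$ before the deviation and at most $2\bar f$ after it. Hence $\Delta_j\le\delta_2+6B\bar f\le7B\bar f$.

Lemma 2(3) and (6) now give

$$\mathbb E\,W\ge W(A)-6\eta B-\frac{(2+7M)B\bar f}{\gamma}\ge W(A)-7\eta B. \qquad ∎$$

The tolerance $\delta_2$ does not depend on $T$, and the loss per slot is $7\eta(M+1)H$.

## 5 Payment Mechanism

Adding the constant $B$ to every tenant's payment changes no incentive and makes her utility nonnegative in every run. This gives ex post individual rationality at the price of a large subsidy. We now recover the money, at the price of making participation ex ante. The operator cannot compute a suitable fee, since she does not know the environment, so she asks the tenants for it.

Let $M\ge2$, and fix shares $\theta_j\in[0,1]$ with $\sum_j\theta_j\le1$. Extend Mechanism $i\in\{1,2\}$ as follows. Before any talk or bid, each tenant submits a sealed forecast $F_j$, a multiple of $\eta B$ in $[-B,B]$. Let $\hat W\in[-B,B]$ be the welfare of the implemented outcomes as computed from the statements. At the end, tenant $j$ additionally pays

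$$(1-\theta_j)F_{j+1}+\frac{\delta_i}{4B^2}(F_j-\hat W)^2-11\eta B, \tag{7}$$

with indices taken modulo $M$.

**Theorem 3.** *Assume the hypotheses of Theorem $i$. In every Bayes–Nash equilibrium of the extended mechanism, the welfare bound of Theorem $i$ holds, and tenant $j$'s expected utility lies in*

$$\big[\theta_j\,\mathbb E\,W,\ \ \theta_j\,\mathbb E\,W+22\eta B\big].$$

*With all $\theta_j=0$, every tenant has nonnegative expected utility, and the operator's expected revenue net of all payments and costs is at least $W(A)-29M\eta B$.*

*Proof.* Tenant $j$ cannot influence $F_{j+1}$, and the quadratic term in (7) lies in $[0,\delta_i]$. The strategies, with the forecasts omitted, therefore form a $\delta_i$-equilibrium of Mechanism $i$. This proves the welfare bound.

Let $u_j$ be her utility before (7). We claim that

$$|\mathbb E\,\hat W-\mathbb E\,W|\le2\eta B,\qquad|\mathbb E\,u_j-\mathbb E\,W|\le7\eta B. \tag{8}$$

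In Mechanism 1, we have $u_j=\hat W=W$ except with probability at most $\eta/2+p\le\eta$. In Mechanism 2, false statements contribute at most $2B\bar f\le\eta B$ to either difference. Also $0\le\mathbb E\,X_j\le\eta B$ and $\mathbb E[|Y|\,\mathbf 1[z_j=0]]\le\eta B$. Together with (6), these bounds prove (8).

If tenant $j$ changes only her forecast, only the quadratic term of her utility changes. In equilibrium, $F_j$ is therefore a grid point nearest to her conditional expectation of $\hat W$. Averaging gives $|\mathbb E\,F_j-\mathbb E\,\hat W|\le\eta B$, and hence $|\mathbb E\,F_j-\mathbb E\,W|\le3\eta B$.

Substitute these estimates into (7) and use $\delta_i\le\eta B$. Her expected utility is within $11\eta B$ of $\theta_j\mathbb E\,W+11\eta B$. The operator receives $W$ minus the sum of the tenants' utilities, which gives the last claim. ∎

## 6 Comparison with Algorithms and Truthful Mechanisms

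### 6.1 Price of Anarchy Equals Competitive Ratio

For an exogenous input sequence $I$, write the social cost as $W_0(I)-W$, where $W_0(I)$ does not depend on the outcomes. Let $\mathrm{OPT}(I)$ be the minimum offline cost.

Fix a finite family $\mathcal I$ of inputs with $\mathrm{OPT}>0$. Let $R^*$ be the best competitive ratio of a randomized online algorithm on $\mathcal I$, with no additive constant. The *price of anarchy* of a mechanism is the supremum of $\mathbb E[\text{cost}]/\mathbb E[\mathrm{OPT}]$ over all exogenous environments supported on $\mathcal I$ and all their Bayes–Nash equilibria.

**Corollary 1.** *The infimum of the price of anarchy over finite mechanisms is $R^*$.*

*Proof.* Take an $R^*$-competitive algorithm, extended arbitrarily to other inputs. Apply Theorem 1 with $4\eta B\le\varepsilon\min_{I\in\mathcal I}\mathrm{OPT}(I)$. The price of anarchy is at most $R^*+\varepsilon$.

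Conversely, consider the finite zero-sum game between deterministic online algorithms and inputs, with payoff $\text{cost}-R^*\,\mathrm{OPT}$. Its value is zero. By the minimax theorem, under some distribution on $\mathcal I$ every online algorithm has $\mathbb E[\text{cost}]\ge R^*\,\mathbb E[\mathrm{OPT}]$. Use this distribution as the environment, with no additional signals. Any mechanism, together with any strategies, is then an online algorithm. ∎

### 6.2 Truthfulness Loses an Unbounded Factor

Consider one tenant and one cloudlet, initially off. Running the cloudlet costs $1$ per slot, and starting it costs $\alpha=m^2$ for a positive integer $m$. There are $T=m^2$ slots. The tenant suffers a private penalty $c_t\in\{0,m,2m\}$ if she is not served in slot $t$, and service requires the cloudlet to be on. The social cost is the sum of all these costs.

Lazy Capacity Provisioning is $3$-competitive for choosing an integer number of active servers under nonnegative convex operating costs and linear start-up costs [12], [13]. This instance is the one-server case. Theorem 1 therefore gives a price of anarchy of at most $3+\varepsilon$ on the inputs $c\ne\mathbf 0$.

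Call a possibly randomized mechanism *truthful* if, for every sequence $c$, reporting $c_t$ in each slot minimizes the tenant's expected penalty plus payment.

**Theorem 4.** *On this instance, $R\ge\sqrt\alpha/6$ in each of the following cases.*

- *(a) A truthful mechanism has expected cost at most $R\cdot\mathrm{OPT}(c)$ for every $c\ne\mathbf 0$.*
- *(b) A finite mechanism has, in every exogenous environment, an equilibrium whose expected cost conditional on each possible $c\neq\mathbf 0$ is at most $R\cdot\mathrm{OPT}(c)$.*

*Proof.* Any way of playing determines an expected payment and probabilities $y_t$ of not being served. Let $\Phi(c)$ be the least expected penalty plus payment for a tenant who knows $c$. If $y$ comes from optimal play for $c$, then imitating that play shows

$$\Phi(c')\le\Phi(c)+(c'-c)\cdot y\quad\text{for every }c'. \tag{9}$$

Let $c^k$ consist of $k$ zeros followed by entries $2m$. Let $e^k$ have the entry $2m$ in slot $k$ and zeros elsewhere. We need two facts.

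First, some optimal play for the constant sequence $m\mathbf 1$ has

$$m\sum_ty_t\le R\cdot\mathrm{OPT}(m\mathbf 1)\le2RT .$$

In case (a), take truthful play. In case (b), take the environment concentrated on $m\mathbf 1$.

Second, for each $k$, some optimal play for $c^{k-1}$ has $y_k\ge1-2R/m$. The sequences $c^{k-1}$ and $e^k$ agree through slot $k$. Service in that slot requires a start-up, while $\mathrm{OPT}(e^k)\le2m$. So in case (a), $m^2(1-y_k)\le2mR$.

In case (b), draw $e^k$ with probability $\chi$ and $c^{k-1}$ otherwise, with no additional signals. The same inequality holds for the equilibrium play along $c^{k-1}$. That play is within $O(\chi)$ of optimal for $c^{k-1}$, because payoffs are bounded. Let $\chi\to0$ and use compactness of the set of mixed strategies.

By (9) and the second fact, $\Phi(c^{k-1})-\Phi(c^k)\ge2m-4R$. Summing over $k$ gives

$$\Phi(2m\mathbf 1)-\Phi(\mathbf 0)\ge T(2m-4R).$$

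On the other hand, (9) gives $\Phi(m\mathbf 1)\le\Phi(\mathbf 0)+mT$. With the first fact, it also gives $\Phi(2m\mathbf 1)\le\Phi(m\mathbf 1)+2RT$. Hence $2m-4R\le m+2R$, that is, $R\ge m/6$. ∎

Part (a) shows that a general reduction must give up truthfulness. Part (b) shows that its guarantee must be an expectation over the environment, as ours is.

## 7 Related Work

Lucier and Borodin [6] ask whether a black-box approximation algorithm can be converted into a mechanism that preserves its ratio at every Bayes–Nash equilibrium. They answer this for greedy algorithms, and Dütting, Kesselheim, and Tardos [7] treat relax-and-round algorithms. Their mechanisms are simple auctions without subsidies. Ours are more elaborate, but they handle arbitrary algorithms, online input, and correlated information. Nisan and Ronen [14] observe that Groves payments make a bidder want to improve a suboptimal algorithm. That observation does not exclude poor equilibria. The Bayesian reductions of [4], [5] provide a truthful equilibrium for static problems with a sampled prior.

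For long-lived agents, the dynamic pivot mechanism [2] and the team mechanism [3] make truthful reporting an equilibrium of an optimal policy. Csóka [15] obtains stronger robustness through guaranteed utilities, using a stochastic model of the agents' types. He also bounds the price of anarchy of a specific repeated auction [16]. Cohen, Eden, Fiat, and Jeż [17] price metrical task systems for agents who each submit one task. Theorem 4 is similar in spirit to the limits on truthful bandit mechanisms in [18].

Several of our ingredients are borrowed. Separate reports for decisions and for transfers appear in Mezzetti [19]. Rare lotteries that make honesty strictly optimal are central to virtual implementation [20]. Eliciting a prior from the bidders appears in [21]. Contagion through correlated noisy signals goes back to Rubinstein [22] and to Carlsson and van Damme [23]. Morris, Oyama, and Takahashi [24] use it as a design tool in binary-action supermodular games. Our games have neither binary actions nor monotone best responses, so Lemma 2 bounds the value of an equilibrium without identifying it. Its proof adapts the shift argument of Yedla, Jian, Nguyen, and Pfister [11].

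## 8 Conclusion

For bounded, discrete private valuations and an always-feasible idle outcome, long-lived strategic tenants need not degrade an online algorithm's expected welfare by more than an arbitrarily small amount. A prior-free mechanism achieves this in every equilibrium, although truthful mechanisms can lose an unbounded factor. Any future improvement in online cloudlet control therefore carries over to the strategic setting.

Three questions remain open. Can the tolerance be made inverse-polynomial for general public decisions? Can payments be settled in each slot, when doing so may reveal the statements? And for which problems can the guarantee be combined with both ex post participation and a balanced budget?
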